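\documentclass[a4paper]{article}

\usepackage{enumitem}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Concentration functions of weighted sums and the number of bases among the weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X,X_1,\ldots,X_n$ be independent, identically distributed and non-degenerate. Let $a_1,\ldots,a_n$ span $\R^d$, and let $B$ be the number of bases among these vectors. We prove that no atom of $\sum X_ka_k$ exceeds $(p^dB)^{-1/2}$, where $p=\Pp(X_1\ne X_2)$. If the vectors contain a growing number of disjoint bases, then $p$ can be replaced, uniformly in $d$, by any number smaller than $2\pi\operatorname{Var}X/h^2$. Here $h$ is the maximal span of $X$, and the constant is infinite for non-lattice $X$. For lattice $X$ with finite variance this Gaussian constant is exact: it is attained asymptotically by all unimodular systems with a growing number of disjoint bases. The method also bounds the small ball probabilities of an arbitrary sum of independent random vectors in $\R^d$ in terms of theta series. This gives a determinantal form of Ess\'een's inequality with constants independent of the dimension.
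\end{abstract}

\section{Introduction}

Consider the sum $S_a=\sum_{k=1}^nX_ka_k$, in which $X_1,\ldots,X_n$ are independent copies of a non-degenerate real random variable $X$, and $a=(a_1,\ldots,a_n)$ is a system of vectors spanning $\R^d$. Write $F_a$ for its distribution. For a random vector $Y$ with distribution $F$, put
$$
Q(F,\lambda)=\sup_{x\in\R^d}\Pp(\|Y-x\|\le\lambda),\qquad\lambda\ge0,
$$
where the norm is Euclidean. The Littlewood--Offord problem [1] asks how the concentration function $Q(F_a,\lambda)$ depends on $a$. For $d=1$, random signs $X_k$ and nonzero weights, Erd\H{o}s [2] found the largest possible value of $Q(F_a,0)$, which is asymptotic to $\sqrt{2/(\pi n)}$. Arithmetic assumptions lead to smaller bounds [3]--[9]. So does the assumption that the weights are spread over many directions, as Hal\'asz [4] showed. In this paper we obtain a counterpart of the asymptotic formula of Erd\H{o}s in which the dimension may grow with $n$ and the law of $X$ is arbitrary.

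The letter $c$ stands for positive absolute constants, whose values may change. The relations $A\ll B$ and $A\ll_dB$ mean $A\le cB$ and $A\le c^dB$. A tilde denotes symmetrization: $\widetilde Y$ is the difference of two independent copies of $Y$. We write $\mathbb I$ for the identity matrix and $y\otimes y$ for the matrix $(y_iy_j)$, and we agree that $\infty^{-2}=0$. Let
$$
p=\Pp(\widetilde X\neq0),\qquad M(\tau)=\E\min\{\widetilde X^2/\tau^2,1\},\qquad \mathbb N=\sum_{k=1}^na_k\otimes a_k .
$$
A set $I\subset\{1,\ldots,n\}$ is called \emph{independent} if the vectors $a_k$, $k\in I$, are linearly independent, and a \emph{basis} if in addition $|I|=d$. Let $B(a)$ be the number of bases, and let
$$
\mathcal I_a(z)=\sum_{I\ \mathrm{independent}}z^{|I|}.
$$

We recall three known estimates. The first is Siegel's extension [11] of an inequality of Ess\'een [10].

\begin{proposition}\label{pS}
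If $F$ is the distribution of a sum of independent random vectors $Y_1,\ldots,Y_n$ in $\R^d$ and $\lambda>0$, then
$$
Q(F,\lambda)\ll\Big(\sum_{k=1}^n\E\min\{\|\widetilde Y_k\|^2/\lambda^2,1\}\Big)^{-1/2}.
$$
\end{proposition}

This bound needs no assumptions, but it gains nothing from the number of directions. The second estimate, due to Eliseeva [9, Theorem 1], refines results of Friedland and Sodin [8] and of Rudelson and Vershynin [7].

\begin{proposition}\label{pE}
Suppose that the distance from $(\langle t,a_1\rangle,\ldots,\langle t,a_n\rangle)$ to $\Z^n$ is at least $\alpha$ whenever $\|t\|\le\sqrt d$ and $\max_k|\langle t,a_k\rangle|\ge1/2$. Then
$$
Q(F_a,\sqrt d)\ll_dM(1)^{-d/2}(\det\mathbb N)^{-1/2}+\exp(-c\,\alpha^2M(1)).
$$
\end{proposition}

The main term now has the shape of a Gaussian density. It comes with a Diophantine condition, an additive remainder and an unspecified factor $c^d$. The third estimate is a case of a theorem of Ferber, Jain and Zhao [12, Theorem~1.11], which improves the dependence on $d$ in the inequality of Hal\'asz.

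\begin{proposition}\label{pF}
If $\Pp(X=\pm1)=1/2$ and $a$ contains $m$ disjoint bases, where $m$ is even, then
$$
Q(F_a,0)\le\bigg(2^{-m}\binom m{m/2}\bigg)^d .
$$
\end{proposition}

Equality holds for $m$ copies of one basis. For other systems the bound may be too large by a factor exponential in $d$.

Two questions arise from Proposition \ref{pE}. What takes the place of $\det\mathbb N$ when nothing is assumed about the arithmetic of the weights? And what is the true base of the factor $c^d$? For atoms we show that the answers are $B(a)$ and, under a condition of Lindeberg type, the constant of the local limit theorem. Recall that $\det\mathbb N$ is the sum of the squares of the determinants of all bases. Thus the first answer replaces each of these squares by $1$.

We begin with a bound for balls and for arbitrary summands. For $\tau>0$ and $y_1,\ldots,y_j\in\R^d$, define the theta series
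$$
\Theta_\tau(y_1,\ldots,y_j)=\sum_{m\in\Z^j}\exp\big(-\pi\|m_1y_1+\dots+m_jy_j\|^2/\tau^2\big)\in[1,\infty].
$$
It is finite exactly when the $y_i$ are linearly independent. The quantity $\Theta_\tau^{-2}$ is a truncated Gram determinant. For independent vectors it is asymptotic to the Gram determinant of the $y_i/\tau$ as $\tau\to\infty$, and it increases to $1$ as $\tau\to0$. For a polynomial $W$ with nonnegative coefficients and $W(0)=1$, put
$$
d_W(z)=\frac{zW'(z)}{W(z)},\qquad\mathcal E(W,z)=\int_0^1\big(d_W(z)-d_W(sz)\big)\,ds,\qquad z>0 .
$$
The function $d_W$ is nondecreasing and lies between $0$ and $\deg W$. Hence $\mathcal E\ge0$, and $\mathcal E$ is small compared with $\deg W$ when the terms of high degree dominate.

\begin{theorem}\label{th1}
Let $F$ be the distribution of a sum of independent random vectors $Y_1,\ldots,Y_n$ in $\R^d$. Let $\nu$ be the sum of the distributions of $\widetilde Y_1,\ldots,\widetilde Y_n$, and let
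$$
\Delta_\tau(z)=1+\sum_{j=1}^d\frac{z^j}{j!}\int\Theta_\tau(y_1,\ldots,y_j)^{-2}\,\nu\{dy_1\}\cdots\nu\{dy_j\}.
$$
Then, for all $\lambda\ge0$ and $\tau>0$,
\begin{align}
Q(F,\lambda)&\le e^{\pi\lambda^2/\tau^2}\,\Delta_\tau(1)^{-1/2},\label{t1a}\\
Q(F,\lambda)&\le e^{\pi\lambda^2/\tau^2}\,\Delta_\tau(\pi)^{-1/2}\exp\big(c\,\mathcal E(\Delta_\tau,\pi)\big).\label{t1b}
\end{align}
\end{theorem}

The first consequence is a determinantal form of Ess\'een's inequality.

\begin{corollary}\label{c1}
In the setting of Theorem \ref{th1},
\begin{equation}\label{c1a}
Q(F,\lambda)\le e^{\pi\lambda^2/\tau^2}\det\Big(\mathbb I+\sum_{k=1}^n\E\,\frac{\widetilde Y_k\otimes\widetilde Y_k}{\tau^2+\|\widetilde Y_k\|^2}\Big)^{-1/2}.
\end{equation}
In particular, if $\|a_k\|\le1$ for all $k$, then
\begin{equation}\label{c1b}
Q(F_a,\tau\sqrt d)\le e^{\pi d}\det\big(\mathbb I+\tfrac12M(\tau)\,\mathbb N\big)^{-1/2}.
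\end{equation}
\end{corollary}

Taking $\tau=\lambda$ in \eqref{c1a} and keeping only the trace term of the determinant, we recover Proposition \ref{pS}. By \eqref{c1b}, for weights in the unit ball both the Diophantine condition and the remainder can be removed from Proposition~\ref{pE}. For longer weights Proposition \ref{pE} uses arithmetic information which Theorem \ref{th1} does not use, and it may give the better bound.

The second consequence concerns atoms.

\begin{corollary}\label{c2}
For every system $a$ spanning $\R^d$,
\begin{equation}\label{c2a}
Q(F_a,0)\le\mathcal I_a(p)^{-1/2}\le\big(p^dB(a)\big)^{-1/2}.
\end{equation}
If $a$ contains $m$ disjoint bases, then
\begin{equation}\label{c2b}
Q(F_a,0)\le\big((\pi p)^dB(a)\big)^{-1/2}\exp\Big(c\,d\,\frac{\log(1+mp)}{mp}\Big).
\end{equation}
\end{corollary}

In \eqref{c2a} one cannot replace $p$ by $(1+\varepsilon)p$ for any fixed $\varepsilon>0$. Indeed, let the $a_k$ be in general position, and let $X$ take the values $1$ and $0$ with probabilities $q=d/(2n)$ and $1-q$. As $n\to\infty$,
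$$
Q(F_a,0)^2p^dB(a)\ge(1-q)^{2n}\big(2q(1-q)\big)^d\binom nd\to\frac{d^de^{-d}}{d!}\ge\frac1{e\sqrt d}.
$$

For random signs, \eqref{c2b} reads
\begin{equation}\label{signs}
Q(F_a,0)\le\Big(\frac2\pi+c\,\frac{\log(1+m)}m\Big)^{d/2}B(a)^{-1/2}.
\end{equation}
When $d=1$, this is the asymptotic bound of Erd\H{o}s. In general $B(a)\ge m^d$, because an independent set of size $j$ can be extended in at least $m(d-j)$ ways. So, up to the term $\log(1+m)/m$, inequality \eqref{signs} contains Proposition~\ref{pF} and improves it by the factor $(B(a)/m^d)^{1/2}$. This factor is $2^{d/2+o(d)}$ for the edge vectors of the complete graph on $d+1$ vertices, and it can be arbitrarily large for unbalanced systems.

The closest earlier bound involving $B(a)$ that we know concerns graphs. Let the $a_k$ be the signed incidence vectors of the edges of a connected multigraph with even degrees, one coordinate being omitted. Then $B(a)$ is the number of spanning trees, and for random signs $2^n\Pp(S_a=0)$ is the number of Eulerian orientations. Isaev, McKay and Zhang [13, Theorem 2.6] proved that in this case $\Pp(S_a=0)\le(8/\pi)^{d/2}B(a)^{-1/2}$. Inequality \eqref{c2a} gives this with $2$ in place of $8/\pi$, for arbitrary real weights.

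We now determine the exact constant for each distribution. If $X$ has a lattice distribution with maximal span $h$ and finite variance, put
$$
\varkappa=2\pi\operatorname{Var}X/h^2 .
$$
In all other cases put $\varkappa=\infty$. The role of the Lindeberg ratio is played by
$$
\delta(a)=\min\ \frac1d\sum_{k=1}^n\Pp(k\in I)^2,
$$
where the minimum is over all distributions of a random basis $I$. If $a$ contains $m$ disjoint bases, then $\delta(a)\le1/m$. The next two theorems are our main results on weighted sums.

\begin{theorem}\label{th2}
Let $0<z<\varkappa$. There is $\delta_0>0$, depending only on $z$ and on the law of $X$, such that
$$
Q(F_a,0)\le\big(z^dB(a)\big)^{-1/2}
$$
for all $d$, all $n$ and all systems $a$ spanning $\R^d$ with $\delta(a)\le\delta_0$.
\end{theorem}

\begin{theorem}\label{th3}
Let $\varkappa<\infty$. Consider a sequence of systems $a$ of vectors in $\Z^d$ spanning $\R^d$, in which both $n$ and $d$ may vary. Assume that
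$$
\delta(a)\to0\qquad\text{and}\qquad\big(\det\mathbb N/B(a)\big)^{1/d}\to1 .
$$
Then
$$
Q(F_a,0)=\big(\varkappa+o(1)\big)^{-d/2}B(a)^{-1/2}=\big(\varkappa+o(1)\big)^{-d/2}(\det\mathbb N)^{-1/2}.
$$
\end{theorem}

A system of integer vectors is \emph{unimodular} if all its bases have determinant $\pm1$. In that case $\det\mathbb N=B(a)$. Thus the constant $\varkappa$ in Theorem \ref{th2} is exact, and every sequence of unimodular systems with $\delta(a)\to0$ is asymptotically extremal. Theorem \ref{th3} is also a local limit theorem for the largest atom, with accuracy $e^{o(d)}$. It requires only two moments, and it allows any rate of growth $d=o(n)$. More precise Gaussian formulas are known for special distributions under stronger assumptions on the weights; see Barvinok and Hartigan [15], and [14] for Eulerian orientations of expanders. For the related problem of counting integer points in totally unimodular polytopes, see [16] and the references there.

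Some condition on $a$ is necessary in Theorem \ref{th2}, as the example of a single basis and a law with an atom and $\varkappa=\infty$ shows. For random signs we do not know whether \eqref{signs} remains true without the term $\log(1+m)/m$.

The proofs of the upper bounds start, as in [9], [17] and [18], by passing to a symmetric infinitely divisible distribution. We then show that the inverse square of its concentration satisfies a deletion--contraction inequality, similar to the recursion for $\mathcal I_a$. The constant $\pi$ comes from the correlation inequality \eqref{cor} below. That inequality is due to Regev and Stephens-Davidowitz [20] for Gaussian weights on lattices and to Price [21] for heat kernels on abelian Cayley graphs. We derive the form we need by the duplication of variables used by Ginibre [19] and in [20]. An entropy argument then controls the errors accumulated in the recursion. The lower bound in Theorem \ref{th3} uses an adapted change of measure, in the spirit of the variational formula of Bou\'e and Dupuis [22].

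\section{Proofs}

Call an even Borel function $f:\R^d\to[0,\infty)$ with $f(0)>0$ \emph{admissible} if both kernels
$$
f(x-y)\qquad\text{and}\qquad K_f(x,y)=f\Big(\frac{x+y}2\Big)f\Big(\frac{x-y}2\Big)
$$
are positive semidefinite. Such a function satisfies $f\le f(0)$. The functions $\varphi_\tau(x)=e^{-\pi\|x\|^2/\tau^2}$ and $\varphi_0=\ind_{\{0\}}$ are admissible, since they are positive definite and their kernels $K_f$ have the form $u(x)u(y)$.

For a finite measure $\mu$ on $\R^d$, let $V_\mu$ be a random vector with characteristic function
$$
\exp\Big(-\frac12\int\big(1-\cos\langle t,y\rangle\big)\,\mu\{dy\}\Big),
$$
and put $T_\mu f(x)=\E f(x+V_\mu)$. The vector $V_\mu$ is the sum of the points of a Poisson process of intensity $\mu/2$, taken with independent random signs. In particular, $\Pp(V_\mu=0)>0$.

\begin{lemma}\label{l1}
Let $f$ be admissible. Then $T_\mu f$ is admissible. For $v\in\R^d$, the function $f^v(x)=\sum_{j\in\Z}f(x+jv)$ is admissible provided that $f^v(0)<\infty$.
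\end{lemma}

\emph{Proof.} If $K$ is a bounded Borel positive semidefinite kernel and $U_1,U_2,\ldots$ are i.i.d., then the kernel $\E K(x+U_1,y+U_2)$ is positive semidefinite. Indeed, it is the limit of the kernels $m^{-2}\,\E\sum_{i,j\le m}K(x+U_i,y+U_j)$. Since $V_\mu$ is distributed as the difference of two independent copies of $V_{\mu/2}$, this shows that $T_\mu f(x-y)$ is positive semidefinite.

Let $V,V'$ be independent copies of $V_\mu$. Then
$$
K_{T_\mu f}(x,y)=\E K_f(x+V+V',\,y+V-V').
$$
Condition on the points $y_i$ of the superposition of the two Poisson processes. We have $V+V'=\sum\varepsilon_iy_i$ and $V-V'=\sum\varepsilon_i\varepsilon_i'y_i$, where all $\varepsilon_i,\varepsilon_i'$ are independent random signs and $\varepsilon_i'$ records the process to which $y_i$ belongs. Hence $V+V'$ and $V-V'$ are conditionally i.i.d., and $K_{T_\mu f}$ is positive semidefinite.

The kernels $m^{-1}\sum_{i,j=1}^mf(x-y+(i-j)v)$ are positive semidefinite, so they are bounded by $f^v(0)$. They increase to $f^v(x-y)$. Finally,
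$$
K_{f^v}(x,y)=\sum_{i,j\ \mathrm{even}}K_f(x+iv,y+jv)+\sum_{i,j\ \mathrm{odd}}K_f(x+iv,y+jv),
$$
and the partial sums over $|i|,|j|\le m$ are positive semidefinite. $\square$

\begin{lemma}\label{l2}
Let $g$ be admissible on $\R$ with $g(0)=1$, and let $r(x)=\big(\sum_{j\in\Z}g(jx)\big)^{-2}$. Then, for all real $x,y$ and all integers $i\geq1$,
\begin{gather}
g(ix)\ge g(x)^{i^2},\qquad\sum_{j\in\Z}g(y+jx)\ge g(y)\sum_{j\in\Z}g(jx),\label{l2a}\\
1-g(x)\ge r(x),\qquad1-g(x)\ge\frac{\pi r(x)}{1+\pi r(x)}.\label{l2b}
\end{gather}
\end{lemma}

\emph{Proof.} The Cauchy--Schwarz inequality for $K_g$ at the points $u+v$ and $u-v$ gives
\begin{equation}\label{cor}
g(u+v)\,g(u-v)\ge g(u)^2g(v)^2 .
\end{equation}
If $g(x)>0$, induction yields $g(ix)\ge g(x)^{2i-1}g((i-1)x)$, and hence the first inequality in \eqref{l2a}. By \eqref{cor} we also have $g(y+jx)+g(y-jx)\ge2g(y)g(jx)$. Summing over $j$ gives the second.

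In \eqref{l2b} we may assume that $r=r(x)>0$. The function $\psi(t)=\sum_jg(jx)\cos2\pi jt$ is then a probability density on $[-1/2,1/2]$, bounded by $r^{-1/2}$. Therefore
$$
g(x)=\int_{-1/2}^{1/2}\psi(t)\cos2\pi t\,dt\le r^{-1/2}\int_{|t|\le\sqrt r/2}\cos2\pi t\,dt=\frac{\sin\pi\sqrt r}{\pi\sqrt r}\le1-r,
$$
where the last step follows from Euler's product for the sine. If $g(x)=e^{-s}>0$, then \eqref{l2a} and Poisson summation give $r^{-1/2}\ge\sum_je^{-sj^2}\ge\sqrt{\pi/s}$. Thus $g(x)\le e^{-\pi r}\le(1+\pi r)^{-1}$. $\square$

\medskip

The next lemma is the main step. Fix vectors $a_1,\ldots,a_n\in\R^d$, not necessarily spanning, a finite measure $G$ on $\R$, and a nonzero finitely generated subgroup $\Gamma\subset\R$. Let $\mu_k$ be the image of $G$ under $x\mapsto xa_k$, and put
$$
T_k=T_{\mu_k},\qquad\Pi_kf(x)=\sum_{\gamma\in\Gamma}f(x+\gamma a_k),\qquad\Pi_I=\prod_{k\in I}\Pi_k .
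$$
These operators commute on nonnegative functions. Since $\Gamma$ is a free abelian group, Lemma \ref{l1} shows that $\Pi_If$ is admissible whenever $f$ is admissible and $\Pi_If(0)<\infty$.

\begin{lemma}\label{l3}
Let $\tau\ge0$, $z>0$ and $b\ge0$. Assume that
\begin{equation}\label{star}
\int(1-g)\,dG\ge\frac{zr}{1+br},\qquad\text{where }\ r=\Big(\sum_{\gamma\in\Gamma}g(\gamma)\Big)^{-2},
\end{equation}
for every admissible $g$ on $\R$ with $g(0)=1$. If $\tau=0$, this is required only for $g$ vanishing outside a countable set. Let $w$ be a function on the subsets of $\{1,\ldots,n\}$, nonincreasing with respect to inclusion, such that $w(\varnothing)=1$ and $0\le w(I)\le(\Pi_I\varphi_\tau(0))^{-2}$. Put $W(s)=\sum_Is^{|I|}w(I)$. Then
$$
\big(T_1\cdots T_n\varphi_\tau(0)\big)^{-2}\ge
\begin{cases}
W(z)&\text{if }b=0,\\
W(z)\exp\big(-C(b)\,\mathcal E(W,z)\big)&\text{if }b\ge z,
\end{cases}
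$$
where $C(b)$ depends only on $b$.
\end{lemma}

\emph{Proof. Step 1: deletion and contraction.} For $0\le k\le n$ and $I\subset\{1,\ldots,k\}$, let
$$
\Phi_k(I)=\big(T_{k+1}\cdots T_n\Pi_I\varphi_\tau(0)\big)^{-2}.
$$
An admissible function is largest at the origin, so $\Phi_k(I)\ge w(I)$. We have to bound $\Phi_0(\varnothing)$ from below. We claim that, for $I\subset\{1,\ldots,k-1\}$ with $w(I)>0$,
\begin{equation}\label{dc}
\Phi_{k-1}(I)\ge\Phi_k(I)\Big(1+\frac{zr}{1+br}\Big),\qquad r=\frac{\Phi_k(I\cup\{k\})}{\Phi_k(I)}\in[0,1].
\end{equation}

Let $f=T_{k+1}\cdots T_n\Pi_I\varphi_\tau$, $f_t=T_{t\mu_k}f$ and $\phi(t)=f_t(0)^{-2}$. Then $\phi(0)=\Phi_k(I)$ and $\phi(1)=\Phi_{k-1}(I)$. The function $g_t(x)=f_t(xa_k)/f_t(0)$ is admissible on $\R$. Differentiating the compound Poisson semigroup, we get
$$
\frac{d}{dt}f_t(0)=-\frac12\int\big(f_t(0)-f_t(y)\big)\,\mu_k\{dy\},\qquad\phi'(t)=\phi(t)\int(1-g_t)\,dG\ge0 .
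$$
This proves \eqref{dc} if $r=0$. Let $r>0$. Then $a_k\ne0$ and $\Pi_kf$ is admissible. If $\tau=0$, then $f_t$ and $g_t$ vanish outside countable sets, because the operators $T_\mu$ and $\Pi_j$ preserve this property. We have $\Pi_kf_t(0)=T_{t\mu_k}\Pi_kf(0)\le\Pi_kf(0)$, whence
$$
\Big(\sum_{\gamma\in\Gamma}g_t(\gamma)\Big)^{-2}\ge\frac{r\phi(0)}{\phi(t)} .
$$
The right-hand side of \eqref{star} increases with $r$, so
$$
\phi'(t)\ge\frac{zr\phi(0)}{1+br\phi(0)/\phi(t)}\ge\frac{zr\phi(0)}{1+br}.
$$
Integration over $[0,1]$ gives \eqref{dc}.

Define $W_k(I)=\sum_{I'\subset\{k+1,\ldots,n\}}z^{|I'|}w(I\cup I')$. Then $W_n=w$, $W_0(\varnothing)=W(z)$ and
$$
W_{k-1}(I)=W_k(I)+zW_k(I\cup\{k\}).
$$
Also, $W_k(I)>0$ if and only if $w(I)>0$. If $b=0$, backward induction on $k$ using \eqref{dc} gives $\Phi_k\ge W_k$, as required. From now on let $b\ge z$.

\smallskip
\emph{Step 2: following a random set.} Let $J$ be a random set with $\Pp(J=I)=z^{|I|}w(I)/W(z)$. Put $J_k=J\cap\{1,\ldots,k\}$ and
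$$
\rho_k=\frac{W_k(J_{k-1}\cup\{k\})}{W_k(J_{k-1})}\in[0,1],\qquad R_k=\Pp(k\in J\mid J_{k-1})=\frac{z\rho_k}{1+z\rho_k}.
$$
We need an elementary inequality. For $r,\rho\in(0,1]$ and $R=z\rho/(1+z\rho)$,
\begin{equation}\label{sc}
\log\Big(1+\frac{zr}{1+br}\Big)-\log(1+z\rho)\ge R\log\frac r\rho-C_1R\rho,
\end{equation}
where $C_1$ depends only on $b$. To prove it, put $y=r/(\rho(1+br))$. The left-hand side equals $\log(1+R(y-1))$, and $\log(r/\rho)=\log y+\log(1+br)$. Choose $L=L(b)\ge1$ so that $(y-1)/2\ge\log y+\log(1+b)$ for all $y\ge L$. If $y\ge L$, then $0\le R(y-1)\le z\rho y\le z/b\le1$, and the left-hand side is at least $R(y-1)/2\ge R\log(r/\rho)$. If $y<L$, it is at least $R\log y$ by concavity, while $\log(1+br)\le br\le b(1+b)L\rho$. This proves \eqref{sc}.

Let $U_k=\log\big(\Phi_k(J_k)/W_k(J_k)\big)$, and take $I=J_{k-1}$ in \eqref{dc}. If $\rho_k>0$, then $r>0$ and
$$
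\E(U_k\mid J_{k-1})=\log\frac{\Phi_k(I)}{W_k(I)}+R_k\log\frac r{\rho_k}.
$$
Since $W_{k-1}(I)=W_k(I)(1+z\rho_k)$, inequalities \eqref{dc} and \eqref{sc} give
$$
U_{k-1}\ge\E(U_k\mid J_{k-1})-C_1R_k\rho_k .
$$
For $\rho_k=0$ this follows from \eqref{dc} alone. As $U_n\ge0$, we conclude that
\begin{equation}\label{u0}
\log\frac{\Phi_0(\varnothing)}{W(z)}\ge-C_1\,\E\sum_{k\in J}\rho_k=-C_1\int_0^1N(s)\,ds,
\end{equation}
where $N(s)$ is the expected number of $k\in J$ with $\rho_k>s$.

\smallskip
\emph{Step 3: an entropy bound for $N(s)$.} Fix $s\in(0,1)$, and let $N=N(s)$ and $\beta=zs/(1+b)\in(0,1)$. Call $k$ \emph{marked} if $\rho_k>s$. Whether $k$ is marked is determined by $J_{k-1}$, and $R_k\ge\beta$ for marked $k$. Hence the expected number of marked indices outside $J$ is at most $N(1-\beta)/\beta$. Let $J'$ consist of the unmarked elements of $J$.

Given $J'$, try to reconstruct $J$ by running through $k=1,\ldots,n$. At an unmarked index copy $J'$. At a marked index include $k$ with probability $\beta$. The probability that this procedure returns $J$ is
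$$
q(J)=\prod_{k\ \mathrm{marked}}\beta^{\ind\{k\in J\}}(1-\beta)^{\ind\{k\notin J\}} .
$$
So the values of $q$ over all $J$ with a given $J'$ sum to at most $1$. Writing $H$ for Shannon entropy, we get from the Gibbs inequality that
\begin{align*}
H(J)-H(J')=H(J\mid J')&\le\E\log\frac1{q(J)}\\
&\le N\log\frac1\beta+N\,\frac{1-\beta}\beta\log\frac1{1-\beta}\le N\log\frac e\beta .
\end{align*}
Put $t=s/(e^2(1+b))$, so that $tz=\beta/e^2$. We have $w(J')\ge w(J)$, $\E|J'|=d_W(z)-N$ and $H(J)+\E\log(z^{|J|}w(J))=\log W(z)$. A second application of the Gibbs inequality gives
\begin{align*}
\log W(tz)&\ge H(J')+\E\log\big((tz)^{|J'|}w(J')\big)\\
&\ge\log W(z)+d_W(z)\log t-N\log(e/\beta)-N\log(tz)\\
&=\log W(z)+d_W(z)\log t+N .
\end{align*}
In other words,
$$
N(s)\le\int_t^1\big(d_W(z)-d_W(vz)\big)\frac{dv}v .
$$
Integrating in $s$ and changing the order of integration, we obtain $\int_0^1N(s)\,ds\le e^2(1+b)\,\mathcal E(W,z)$. Together with \eqref{u0}, this proves the lemma. $\square$

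\medskip

\emph{Proof of Theorem \ref{th1}.} Write $\varphi_\tau(x)=\E e^{i\langle Z,x\rangle}$ with a Gaussian vector $Z$, and let $S=\sum Y_k$. Apply the inequality $|u|\le\exp(-(1-|u|^2)/2)$ to the characteristic function of each $Y_k$. For every $x$ this gives
$$
\E\varphi_\tau(S-x)\le\E|\widehat F(Z)|\le\E\exp\Big(-\frac12\int\big(1-\cos\langle Z,y\rangle\big)\,\nu\{dy\}\Big)=T_\nu\varphi_\tau(0).
$$
Hence
\begin{equation}\label{red}
Q(F,\lambda)\le e^{\pi\lambda^2/\tau^2}\,T_\nu\varphi_\tau(0).
\end{equation}
It remains to show that every finite measure $\nu$ satisfies
\begin{equation}\label{goal}
\big(T_\nu\varphi_\tau(0)\big)^{-2}\ge\max\big\{\Delta_\tau(1),\ \Delta_\tau(\pi)\,e^{-c\,\mathcal E(\Delta_\tau,\pi)}\big\}.
\end{equation}

Suppose first that $\nu$ is a sum of point masses of equal size $q\le1$ at points $y_1,\ldots,y_m$, which need not be distinct. Apply Lemma \ref{l3} to these vectors, with $\Gamma=\Z$, with $G$ the mass $q$ at the point $1$, and with $w(I)=\Theta_\tau(y_k:k\in I)^{-2}$. By \eqref{l2b}, condition \eqref{star} holds both for $(z,b)=(q,0)$ and for $(z,b)=(\pi q,\pi)$. For a linearly dependent tuple $\Theta_\tau=\infty$, since rounding the multiples of a real linear relation gives infinitely many integer combinations of bounded norm. In particular, tuples with a repeated entry do not contribute to $\Delta_\tau$. Therefore $W(qs)=\Delta_\tau(s)$, and \eqref{goal} follows.

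Every finite measure is a weak limit of measures of this kind, and $T_\nu\varphi_\tau(0)$ is weakly continuous in $\nu$ by dominated convergence. The bounded function $\Theta_\tau^{-2}$ is continuous. At an independent tuple this follows from locally uniform convergence of the series, and at a dependent tuple from Fatou's lemma. So the coefficients of $\Delta_\tau$ are weakly continuous in $\nu$, and so is $\mathcal E(\Delta_\tau,\pi)$. Thus \eqref{goal} holds in general. $\square$

\medskip

\emph{Proof of Corollary \ref{c1}.} Let $\vartheta(x)=\sum_{j\in\Z}e^{-\pi j^2x^2}$. For $x\ge1$ we have $\vartheta(x)^2\le1+5e^{-\pi x^2}\le1+x^{-2}$. The identity $\vartheta(x)=x^{-1}\vartheta(1/x)$ extends the bound $\vartheta(x)^2\le1+x^{-2}$ to all $x>0$. By Poisson summation, $\sum_je^{-\pi(j+u)^2x^2}\le\vartheta(x)$ for real $u$.

Let $y_1,\ldots,y_j$ be independent, and let $h_i$ be the distance from $y_i$ to the span of its predecessors. Write $\Theta_\tau$ in the Gram--Schmidt basis and sum over $m_1,m_2,\ldots$ in turn. This gives $\Theta_\tau\le\prod_i\vartheta(h_i/\tau)$, so that
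$$
\Theta_\tau(y_1,\ldots,y_j)^{-2}\ge\prod_{i=1}^j\frac{h_i^2}{\tau^2+\|y_i\|^2}=\det\big(\langle y_i^*,y_l^*\rangle\big)_{i,l\le j},\qquad y^*=\frac y{\sqrt{\tau^2+\|y\|^2}}.
$$
For dependent vectors the determinant vanishes. The Cauchy--Binet formula now gives $\Delta_\tau(1)\ge\det\big(\mathbb I+\int y^*\otimes y^*\,\nu\{dy\}\big)$, and \eqref{c1a} follows from \eqref{t1a}. For \eqref{c1b}, note that $x^2/(\tau^2+x^2\|a_k\|^2)\ge\frac12\min\{x^2/\tau^2,1\}$ when $\|a_k\|\le1$. $\square$

\begin{lemma}\label{l4}
Let $W=\mathcal I_a$ and $s>0$. Then $d-d_W(s)\le d\sqrt{\delta(a)/s}$. If $a$ contains $m$ disjoint bases, then also $d-d_W(s)\le d/(1+ms)$.
\end{lemma}

\emph{Proof.} Choose an independent set $J$ with probability $s^{|J|}/W(s)$, so that $\E|J|=d_W(s)$. Let $A(J)$ be the set of $k$ for which $a_k$ is outside the span of the $a_j$, $j\in J$. Counting the pairs $(J,J\cup\{k\})$ in two ways gives $s\,\E|A(J)|=d_W(s)\le d$.

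Every basis has at least $d-|J|$ elements in $A(J)$. If there are $m$ disjoint bases, then $|A(J)|\ge m(d-|J|)$, and the second assertion follows by taking expectations. Next, let $\omega_k=\Pp(k\in I)$ for a random basis $I$ which attains $\delta(a)$. Then
$$
d-|J|\le\sum_{k\in A(J)}\omega_k\le\big(|A(J)|\,\delta(a)\,d\big)^{1/2}.
$$
Taking expectations and using Jensen's inequality gives the first assertion. $\square$

\medskip

Integrating the first bound of Lemma \ref{l4}, we get
\begin{equation}\label{int}
\mathcal E(\mathcal I_a,s)\le2d\sqrt{\frac{\delta(a)}s},\qquad
\log\frac{\mathcal I_a(s)}{s^dB(a)}=\int_s^\infty\big(d-d_W(v)\big)\frac{dv}v\le2d\sqrt{\frac{\delta(a)}s}.
\end{equation}

\emph{Proof of Corollary \ref{c2}.} Apply Theorem \ref{th1} with $Y_k=X_ka_k$ and $\lambda=0$, and let $\tau\to0$. The function $\Theta_\tau^{-2}$ increases to the indicator of linear independence. So $\Delta_\tau(z)$ tends coefficientwise to $\mathcal I_a(pz)$, and \eqref{t1a} becomes \eqref{c2a}. Inequality \eqref{t1b} gives \eqref{c2b}, because $\mathcal I_a(\pi p)\ge(\pi p)^dB(a)$ and, by Lemma \ref{l4},
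$$
\mathcal E(\mathcal I_a,\pi p)\le\int_0^1\frac{d}{1+mps}\,ds=d\,\frac{\log(1+mp)}{mp}.\qquad\square
$$

\medskip

\emph{Proof of Theorem \ref{th2}.} Let $G$ be the law of $\widetilde X$, and fix $z'$ with $z<z'<\varkappa$. We claim that there are $\Gamma$ and $b\ge z'$, depending only on $G$ and $z'$, such that \eqref{star} holds with $z'$ in place of $z$ for all admissible $g$ which have $g(0)=1$ and vanish outside a countable set. We may assume that $r>0$. The right-hand side of \eqref{star} decreases in $b$ and is at most
\begin{equation}\label{small}
\min\big\{z'/b,\ z'\sqrt{r/b}\,\big\}.
\end{equation}
We use the notation $r(x)$ of Lemma \ref{l2} and distinguish three cases.

\emph{(i) $G$ is not purely atomic.} Then $\int(1-g)\,dG$ is at least the mass of the continuous part of $G$. By \eqref{small}, we can take $\Gamma=\Z$ and $b$ large.

\emph{(ii) $G$ has nonzero atoms $x_1,x_2$ with irrational ratio.} Take $\Gamma=\Z x_1+\Z x_2$. The second inequality in \eqref{l2a} gives $r(x_1)r(x_2)\ge r$. By \eqref{l2b},
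$$
\int(1-g)\,dG\ge G\{x_1\}r(x_1)+G\{x_2\}r(x_2)\ge2\big(G\{x_1\}G\{x_2\}\,r\big)^{1/2}.
$$
Again \eqref{small} proves the claim for large $b$.

\emph{(iii) $G$ is purely atomic and its nonzero atoms are commensurable.} A finite nonempty symmetric set $A$ of nonzero atoms generates a group $\Gamma=h_A\Z$. Let $A$ increase to the set of all nonzero atoms. Then $h_A$ is eventually equal to $h$ if $X$ is lattice, and $h_A\to0$ otherwise. Since $\E\widetilde X^2=2\operatorname{Var}X$, we can choose $A$ so that
$$
\pi\sum_{x\in A}(x/h_A)^2\,G\{x\}>z'.
$$
After rescaling, $h_A=1$ and $r=r(1)$. Let $l=\max A$ and $q=g(1)$. For $1\le j\le l$, split $\Z$ into residue classes modulo $j$. By \eqref{l2a},
$$
r^{-1/2}\ge r(j)^{-1/2}\sum_{i=0}^{j-1}g(i)\ge j\,q^{l^2}\,r(j)^{-1/2}.
$$
So $r(j)\ge j^2q^{2l^2}r$, and the second inequality in \eqref{l2b} yields
$$
\int(1-g)\,dG\ge\frac{\pi q^{2l^2}r}{1+\pi l^2r}\sum_{j\in A}j^2\,G\{j\}.
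$$
This gives the required inequality for $b\ge\pi l^2$ and $q\ge q_0$, where $q_0<1$ depends only on $G$ and $z'$. Now let $q<q_0$. The number $1$ is a sum of some fixed number $l'$ of elements of $A$. The function $\sqrt{1-g}$ is subadditive, because $g$ is positive definite. Hence $1-g(j)\ge(1-q_0)/(l')^2$ for some $j\in A$. Thus $\int(1-g)\,dG$ is bounded below by a positive constant, and \eqref{small} applies once more. The claim is proved.

Put $\lambda=0$ in \eqref{red} and let $\tau\to0$. This gives $Q(F_a,0)\le T_1\cdots T_n\varphi_0(0)$. If $I$ is independent, then $\Pi_I\varphi_0(0)=1$. So Lemma \ref{l3} applies with $\tau=0$ and with $w$ the indicator of independence. Together with \eqref{int}, it gives
$$
Q(F_a,0)^{-2}\ge(z')^dB(a)\exp\big(-2C(b)\,d\sqrt{\delta(a)/z'}\,\big).
$$
The right-hand side is at least $z^dB(a)$ once $\delta(a)$ is small enough in terms of $b$, $z$ and $z'$. $\square$

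\medskip

\emph{Proof of Theorem \ref{th3}.} The upper bound follows from Theorem \ref{th2}. For the lower bound we may assume that $X$ is integer valued and $h=1$. Then $\varkappa=2\pi\sigma^2$, where $\sigma^2=\operatorname{Var}X$. Put
$$
u_k=\mathbb N^{-1/2}a_k,\qquad\ell_k=\|u_k\|^2,\qquad\xi_k=\frac{X_k-\E X}\sigma,\qquad Z=\sum_{k=1}^n\xi_ku_k .
$$
We have $\sum u_k\otimes u_k=\mathbb I$, $\ell_k\le1$ and $\sum\ell_k=d$. Write $\det a_I$ for the determinant of a basis $I$.

\smallskip
\emph{Step 1: $\sum\ell_k^2=o(d)$.} Fix $\varepsilon>0$ and let $A=\{k:\ell_k>\varepsilon\}$, so that $|A|\le d/\varepsilon$. Let $I$ be a uniformly distributed basis, and let $s=\delta(a)^{1/3}$. Subsets of independent sets are independent, so \eqref{int} gives
$$
\E\,2^{|I\cap A|}\le\frac1{s^dB(a)}\sum_{J\ \mathrm{independent}}s^{|J|}2^{|J\cap A|}\le\frac{\mathcal I_a(s)}{s^dB(a)}(1+2s)^{|A|}=e^{o(d)}.
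$$
Hence $\E|I\cap A|=o(d)$. By the Cauchy--Binet formula, the bound $|\det a_I|\ge1$ and Jensen's inequality,
$$
\det\mathbb N\cdot\exp\Big(-\frac12\sum_{k\in A}\ell_k\Big)\ge\det\Big(\mathbb N-\frac12\sum_{k\in A}a_k\otimes a_k\Big)\ge B(a)\,2^{-\E|I\cap A|}.
$$
As $\det\mathbb N=e^{o(d)}B(a)$, we get $\sum_{k\in A}\ell_k=o(d)$. Thus $\sum\ell_k^2\le\varepsilon d+o(d)$ for every $\varepsilon>0$.

\smallskip
\emph{Step 2: for each fixed $\eta\in(0,1)$,}
\begin{equation}\label{low}
\E\exp\big(-\|Z\|^2/(2\eta)\big)\ge(1+1/\eta)^{-d/2}e^{-o(d)}.
\end{equation}
Put
$$
\Sigma_k=\eta\,\mathbb I+\sum_{j>k}u_j\otimes u_j,\qquad v_k=\Sigma_k^{-1}u_k,\qquad s_k=\langle u_k,v_k\rangle\le\ell_k/\eta .
$$
Then $\det\Sigma_{k-1}=(1+s_k)\det\Sigma_k$ and $\Sigma_k^{-1}-\Sigma_{k-1}^{-1}=v_k\otimes v_k/(1+s_k)$. Telescoping and using Step 1, we find that
\begin{equation}\label{tel}
\sum_ks_k\le d\log(1+1/\eta)+o(d),\qquad\sum_kv_k\otimes v_k\le2\eta^{-2}\,\mathbb I .
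\end{equation}

Fix $\varepsilon\in(0,1)$. By truncating, centering and rescaling the identity function, choose a bounded $\psi$ with $\E\psi(\xi_1)=0$, $\E\xi_1\psi(\xi_1)=1$ and $\E\psi(\xi_1)^2\le1+\varepsilon$. Let $\gamma=\varepsilon/\sup|\psi|$. Define recursively
$$
\theta_k=\sum_{j<k}\zeta_j\langle v_j,u_k\rangle,\qquad\bar\theta_k=\theta_k\ind\{|\theta_k|\le\gamma\},\qquad\zeta_k=\xi_k+\bar\theta_k .
$$
Let $\Pp'$ be the probability measure with density $\prod_k(1-\bar\theta_k\psi(\xi_k))$ with respect to $\Pp$. Under $\Pp'$ the conditional mean of $\xi_k$ given the past is $-\bar\theta_k$. So the $\zeta_k$ are martingale differences, with conditional variances at most $1+\varepsilon$. For $|x|<1$ we have $(1+x)\log(1+x)\le x+x^2(1+|x|)/2$. Therefore the relative entropy satisfies
\begin{equation}\label{kl}
\E'\log\frac{d\Pp'}{d\Pp}\le\frac{(1+\varepsilon)^2}2\sum_k\E'\theta_k^2\le\frac{(1+\varepsilon)^3}2\sum_{j<k}\langle v_j,u_k\rangle^2 .
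\end{equation}

Next, $\sum_k\theta_ku_k=\sum_j\zeta_j(\Sigma_j-\eta\mathbb I)v_j=\sum_j\zeta_j(u_j-\eta v_j)$. Consequently
$$
Z=\eta\sum_j\zeta_jv_j+\sum_k(\theta_k-\bar\theta_k)u_k .
$$
Since $\|\sum x_ku_k\|^2\le\sum x_k^2$ for real $x_k$, it follows that
\begin{equation}\label{en}
\E'\|Z\|^2\le(1+\varepsilon)^2\eta^2\sum_j\|v_j\|^2+(1+1/\varepsilon)\Lambda,\qquad\Lambda=\sum_k\E'\theta_k^2\ind\{|\theta_k|>\gamma\}.
\end{equation}

We check that $\Lambda=o(d)$. For $L>0$, let $\zeta_j'$ and $\zeta_j''$ be obtained from $\xi_j\ind\{|\xi_j|\le L\}$ and $\xi_j\ind\{|\xi_j|>L\}$ by subtracting their conditional means under $\Pp'$. Then $\zeta_j=\zeta_j'+\zeta_j''$, and we split $\theta_k=\theta_k'+\theta_k''$ accordingly. We have
$$
\theta_k^2\ind\{|\theta_k|>\gamma\}\le16\gamma^{-2}(\theta_k')^4+4(\theta_k'')^2 .
$$
By \eqref{tel}, $\sum_j\langle v_j,u_k\rangle^2\le2\eta^{-2}\ell_k$. Since $|\zeta_j'|\le2L$, Azuma's inequality gives $\E'(\theta_k')^4\ll L^4\eta^{-4}\ell_k^2$. Orthogonality gives $\E'(\theta_k'')^2\ll\eta^{-2}\ell_k\,\E\xi_1^2\ind\{|\xi_1|>L\}$. By Step 1,
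$$
\limsup\,\Lambda/d\ll\eta^{-2}\,\E\xi_1^2\ind\{|\xi_1|>L\},
$$
and the right-hand side tends to zero as $L\to\infty$.

Now observe that $\eta\|v_j\|^2+\sum_{k>j}\langle v_j,u_k\rangle^2=\langle v_j,\Sigma_jv_j\rangle=s_j$. Jensen's inequality, \eqref{kl} and \eqref{en} give
$$
-\log\E e^{-\|Z\|^2/(2\eta)}\le\E'\log\frac{d\Pp'}{d\Pp}+\frac{\E'\|Z\|^2}{2\eta}\le\frac{(1+\varepsilon)^3}2\sum_js_j+o(d).
$$
As $\varepsilon$ is arbitrary, \eqref{low} follows from \eqref{tel}.

\smallskip
\emph{Step 3: passing to atoms.} The sum $S_a$ takes values in $\Z^d$, and $Z=\sigma^{-1}\mathbb N^{-1/2}(S_a-\E S_a)$. Bound each atom by $Q(F_a,0)$ and apply Poisson summation. With $\beta=2\pi^2\eta\sigma^2$ this gives
\begin{equation}\label{ps}
\E e^{-\|Z\|^2/(2\eta)}\le Q(F_a,0)\,(2\pi\eta\sigma^2)^{d/2}(\det\mathbb N)^{1/2}\sum_{t\in\Z^d}\exp\Big(-\beta\sum_k\langle t,a_k\rangle^2\Big).
\end{equation}
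The numbers $q_I=(\det a_I)^2/\det\mathbb N$ form a probability distribution on the bases, and $\sum_{I\ni k}q_I=\ell_k$ by the Cauchy--Binet formula. For each basis $I$, the map $t\mapsto(\langle t,a_k\rangle)_{k\in I}$ is an injection of $\Z^d$ into $\Z^I$. By H\"older's inequality, the last sum in \eqref{ps} is at most
\begin{align*}
\prod_I\Big(\sum_{t\in\Z^d}\prod_{k\in I}e^{-\beta\langle t,a_k\rangle^2/\ell_k}\Big)^{q_I}
&\le\prod_{k:\,\ell_k>0}\Big(\sum_{j\in\Z}e^{-\beta j^2/\ell_k}\Big)^{\ell_k}\\
&\le\prod_k(1+2\ell_k/\beta)^{\ell_k}\le\exp\Big(\frac2\beta\sum_k\ell_k^2\Big)=e^{o(d)}.
\end{align*}
Comparing \eqref{low} with \eqref{ps}, we obtain
$$
Q(F_a,0)\ge\big(2\pi\sigma^2(1+\eta)\big)^{-d/2}(\det\mathbb N)^{-1/2}e^{-o(d)} .
$$
Since $\eta$ can be taken arbitrarily small and $\det\mathbb N=e^{o(d)}B(a)$, the theorem follows. $\square$

\bigskip

\begin{center} References \end{center}
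{\nopagebreak}
\small

\begin{enumerate}[topsep=0pt, itemsep=-0.5ex]

\item Littlewood J. E., Offord A. C., \textit{On the number of real roots of a random algebraic equation (III).} Rec. Math. [Mat. Sbornik] N.S. \textbf{12} (1943), 277--286.

\item Erd\H{o}s P., \textit{On a lemma of Littlewood and Offord.} Bull. Amer. Math. Soc. \textbf{51} (1945), 898--902.

\item S\'ark\"ozy A., Szemer\'edi E., \textit{\"Uber ein Problem von Erd\H{o}s und Moser.} Acta Arith. \textbf{11} (1965), 205--208.

\item Hal\'asz G., \textit{Estimates for the concentration function of combinatorial number theory and probability.} Period. Math. Hungar. \textbf{8} (1977), 197--211.

\item Tao T., Vu V., \textit{Inverse Littlewood--Offord theorems and the condition number of random discrete matrices.} Ann. Math. \textbf{169} (2009), 595--632.

\item Nguyen H., Vu V., \textit{Optimal inverse Littlewood--Offord theorems.} Adv. Math. \textbf{226} (2011), 5298--5319.

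\item Rudelson M., Vershynin R., \textit{The smallest singular value of a random rectangular matrix.} Comm. Pure Appl. Math. \textbf{62} (2009), 1707--1739.

\item Friedland O., Sodin S., \textit{Bounds on the concentration function in terms of Diophantine approximation.} C. R. Math. Acad. Sci. Paris \textbf{345} (2007), 513--518.

\item Eliseeva Yu. S., \textit{Multivariate estimates for the concentration functions of weighted sums of independent identically distributed random variables.} arXiv:1303.4005 (2013).

\item Ess\'een C.-G., \textit{On the concentration function of a sum of independent random variables.} Z. Wahrscheinlichkeitstheor. verw. Geb. \textbf{9} (1968), 290--308.

\item Siegel G., \textit{Upper bounds for the concentration function in a Hilbert space.} Theory Probab. Appl. \textbf{26} (1981), 335--349.

\item Ferber A., Jain V., Zhao Y., \textit{On the number of Hadamard matrices via anti-concentration.} arXiv:1808.07222 (2018).

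\item Isaev M., McKay B. D., Zhang R.-R., \textit{Correlation between residual entropy and spanning tree entropy of ice-type models on graphs.} Ann. Inst. Henri Poincar\'e D (2025); arXiv:2409.04989.

\item Isaev M., McKay B. D., Zhang R.-R., \textit{Cumulant expansion for counting Eulerian orientations.} J. Combin. Theory Ser. B \textbf{172} (2025), 263--314.

\item Barvinok A., Hartigan J. A., \textit{Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes.} Adv. Appl. Math. \textbf{45} (2010), 252--289.

\item Leake J., Mohammadi Yekta M., \textit{Log-concavity and approximate counting for totally unimodular polytopes.} arXiv:2609.39917 (2026).

\item Eliseeva Yu. S., Zaitsev A. Yu., \textit{On the Littlewood--Offord problem.} arXiv:1411.6872 (2014).

\item G\"otze F., Zaitsev A. Yu., \textit{A new bound in the Littlewood--Offord problem.} arXiv:2112.12574 (2021).

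\item Ginibre J., \textit{General formulation of Griffiths' inequalities.} Comm. Math. Phys. \textbf{16} (1970), 310--328.

\item Regev O., Stephens-Davidowitz N., \textit{An inequality for Gaussians on lattices.} SIAM J. Discrete Math. \textbf{31} (2017), 749--757.

\item Price T. M., \textit{An inequality for the heat kernel on an Abelian Cayley graph.} Electron. Commun. Probab. \textbf{22} (2017).

\item Bou\'e M., Dupuis P., \textit{A variational representation for certain functionals of Brownian motion.} Ann. Probab. \textbf{26} (1998), 1641--1659.

\end{enumerate}
\end{document}
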